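# Monte Carlo Value Iteration with Spanning Beliefs for Continuous-State POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract** The error bound for Monte Carlo Value Iteration (MCVI) requires a finite set $B$ of beliefs that *covers* the belief space. We show that, for a modified algorithm, it suffices that $B$ approximately *span* the reachable beliefs. Consider any POMDP with discount factor $\gamma$, bounded rewards, finitely many actions and observations, and a simulator that can be started from each belief in $B$. Let $\delta$ be the distance, measured through policy values, from the reachable beliefs to the linear combinations of $B$ with coefficients of $\ell_1$ norm at most $L$. The algorithm returns a policy graph with loss at most $\epsilon+O(\sqrt{|B|})\,\delta/(1-\gamma)$. Its number of simulations is polynomial in $|B|$, $L$, $1/\epsilon$, $1/(1-\gamma)$ and the numbers of actions and observations. No rank, observability or smoothness condition is needed. The factor $\sqrt{|B|}$ is optimal up to logarithms among planners that use polynomially many simulator steps. The gain is in simulations: the graph size and the remaining computation can be exponential in $|B|$.

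## 1 Introduction

A robot with imperfect sensors must plan over beliefs, which are probability distributions over its states. Partially observable Markov decision processes (POMDPs) formalize this task. When the states are continuous, the model is often available only as a simulator, and simulation dominates the cost of planning.

Monte Carlo Value Iteration (MCVI), due to Bai, Hsu, Lee and Ngo [5], builds a policy graph by running simulations from a finite set $B$ of beliefs. Their main result [5, Theorem 2] states that after $t$ iterations with $N$ samples per backup, with high probability,

$$
|V^*(b)-V_t(b)|\le \tilde O\Big(\frac{R_{\max}}{(1-\gamma)^2}\sqrt{\frac{|O|}{N}}\Big)+\frac{2R_{\max}}{(1-\gamma)^2}\,\delta_B+\frac{2\gamma^tR_{\max}}{1-\gamma}. \tag{1}
$$

Here $O$ is the observation set, $R_{\max}$ bounds the rewards, and $\delta_B$ is the largest $L_1$ distance from a belief to $B$.

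The middle term is the obstacle. On an infinite state space, point masses force $\delta_B=2$ for every finite $B$. Covering only the reachable beliefs helps, but a $d$-dimensional convex set of them still needs on the order of $\delta_B^{-d}$ points, and MCVI simulates from each one. Yet $d+1$ beliefs span such a set, and the value of a policy is linear in the belief. The difficulty in using this linearity is that extrapolation multiplies errors, and repeating it at every backup can make them grow exponentially with the horizon.

In this paper, we give an algorithm that pays for extrapolation only once. Its main guarantee, Theorem 1, holds for every discounted POMDP with bounded rewards and finite action and observation sets, given simulations from $B$. It replaces the distance to the nearest point of $B$ by the distance to bounded linear combinations of $k$ points. The case $k=1$ recovers the covering term of (1) up to a constant. Larger $k$ gives the following.

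- Whenever (1) is nontrivial, its covering term can be removed altogether, with the same $B$ and polynomially many simulations (Corollary 1).
- If the reachable beliefs lie within $w$ of a $d$-dimensional subspace, some $d$ of them suffice for loss $\epsilon+O(d^{3/2})\,w/(1-\gamma)$. Given these beliefs, the number of simulations is polynomial in $d$ (Corollary 2).
- If the reachable beliefs lie in a $\nu$ times continuously differentiable family, a parameter grid of spacing $h$ gives approximation error $O(h^\nu)$ in place of $O(h)$ (Corollary 3).

Extrapolation costs a factor $O(\sqrt k)$ in the approximation term. This factor can be reduced to a constant with $2^{O(k)}$ times as many simulations. For $k=|B|$, polynomially many simulations cannot reduce it by more than logarithmic factors (Theorem 2).

Section 2 gives the background. Section 3 presents the algorithm and proves its error bound. Section 4 derives the corollaries and lower bounds, and Section 5 concludes.

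## 2 Background

### 2.1 Preliminaries on POMDPs

A POMDP has a measurable state space $S$, finite sets $A$ of actions and $O$ of observations, a transition kernel $T$, observation probabilities $Z(s',a,o)$, rewards $|R(s,a)|\le R_{\max}$, and a discount factor $\gamma\in(0,1)$. We write $W=2R_{\max}/(1-\gamma)$. For a finite signed measure $\mu$ on $S$, define

$$
(M_{ao}\mu)(E)=\int_S\int_E Z(s',a,o)\,T(ds'\mid s,a)\,\mu(ds).
$$

Then $\sum_o\|M_{ao}\mu\|_1\le\|\mu\|_1$. For a belief $b$, we have $M_{ao}b=p(o|b,a)\,b^{ao}$, where $b^{ao}$ is the updated belief. A set of beliefs is *closed* if it contains all positive-probability updates of its members. The set reachable from an initial belief is one example.

A policy $\pi$ maps observation histories to actions, and $\pi^o$ denotes its continuation after a first observation $o$. Let $\alpha_\pi(s)$ be its expected discounted reward from $s$, and let $\alpha_\pi(\mu)=\int\alpha_\pi\,d\mu$. The optimal value is $V^*(b)=\sup_\pi\alpha_\pi(b)$.

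A *policy graph* $G$ assigns to each node $v$ an action $a_v$ and a successor $v_o$ for each observation $o$. Each node thus defines a policy, also denoted by $v$. As in [5], $V_G(b)=\max_{v\in G}\alpha_v(b)$.

We measure distances by the seminorm

$$
\|\mu\|_V=\sup_{\pi,\pi'}\big(\alpha_\pi(\mu)-\alpha_{\pi'}(\mu)\big)\le W\|\mu\|_1 .
$$

For every action $a$,

$$
\gamma\sum_o\|M_{ao}\mu\|_V\le\|\mu\|_V. \tag{2}
$$

To see this, choose for each $o$ two policies that nearly attain $\|M_{ao}\mu\|_V$. Use them as the continuations of two policies that both begin with $a$.

Fix a default policy $\pi_0$ that repeats one action, and put $f_\pi=\alpha_\pi-\alpha_{\pi_0}$. Then $|f_\pi(\mu)|\le\|\mu\|_V$. Let $a\pi_0$ be the policy that takes $a$ and then follows $\pi_0$, and put $g_a=f_{a\pi_0}$. If $\pi$ begins with $a$, then

$$
f_\pi(\mu)=g_a(\mu)+\gamma\sum_o f_{\pi^o}(M_{ao}\mu). \tag{3}
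$$

This is a form of reward shaping [20].

A *simulation* draws a state from a chosen belief in $B$, runs a chosen policy, and reports the observations and rewards. Our algorithm needs no other access to the POMDP. In particular, it never inspects a state.

### 2.2 Related Work

The covering term in (1) originates with point-based value iteration [21]. Later analyses weight the cover by discounted reachability [23], restrict it to optimally reachable beliefs [10] or to beliefs visited by a search heuristic [26], or allow continuous observations [4]. All of them approximate a belief by a nearby belief. Guarantees for sampling-based tree search avoid covers, but their worst-case cost is exponential in the search depth [14, 16].

Linear belief compression [22] uses spans, but it needs an explicit model. Its lossy error bounds require the compressed dynamics to be stable, and the compressed values can diverge [24]. Anchor-point value iteration for MDPs [25] uses known features. Its error propagation is benign for convex combinations of anchors, but can be exponential for general linear combinations.

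Polynomial sample bounds for learning predictive state representations from ordinary episodes rely on low rank together with a conditioning assumption [7, 18]. The closest work to ours learns uncontrolled low-rank processes from conditional samples [12, 17]. It represents futures in a spanning set of histories, and Liu and Moitra [17] stop the growth of errors by repeated projection. Those results assume exact low rank and involve no actions. We treat controlled processes of arbitrary rank and determine the price of the approximation.

Several of our tools are borrowed. Collecting tests from counterexamples goes back to Angluin [2], and combining optimism with a volume argument follows Jiang et al. [11]. The determinant step is from ellipsoidal rounding [13], and its tensor-power version follows Barvinok [6]. The multiscale search is Levin's work-investment strategy (see [9]). Square-root amplification of approximation error is known for linear bandits and MDPs [8, 15], and our lower bound adapts that idea.

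## 3 Value Iteration with Spanning Beliefs

### 3.1 Virtual Beliefs

Let $B=\{b_1,\dots,b_n\}$. Let $\mathcal J$ be a family of $k$-element subsets of $\{1,\dots,n\}$, called *patches*, whose union is $\{1,\dots,n\}$. The extreme cases are all singletons and a single patch of size $n$.

Fix $L\ge1$ and a finite nonempty set $\mathcal C\subset\mathbb R^n$. Each $c\in\mathcal C$ has $\|c\|_1\le L$ and is supported in a designated patch $J(c)$. It stands for the signed measure $b_c=\sum_ic_ib_i$, which we call a *virtual belief*. Define

$$
\delta(b)=\min_{c\in\mathcal C}\|b-b_c\|_V,\qquad
\Delta(b)=\sup_\pi \mathrm E\Big(\sum_{t\ge0}\gamma^t\delta(\mathbf b_t)\Big),
$$

where $\mathbf b_t$ is the belief at time $t$ under $\pi$, starting from $b$. Let $c(b)$ be any minimizer in the definition of $\delta(b)$. The algorithm does not know $\delta$ or $\Delta$.

The remaining inputs are an accuracy $\epsilon\in(0,W]$, a failure probability $\tau\in(0,1)$, and an integer $r\in\{1,\dots,k\}$ that trades simulations against approximation error. Set

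$$
\kappa=9\sqrt{k/r},\quad
\eta=\frac{(1-\gamma)\epsilon}{11\kappa},\quad
\xi=\frac{\eta}{L|O|},\quad
Q=\Big\lceil\frac{|O|W}{\eta}\Big\rceil,\quad
D=\binom{2k+r-1}{r}.
$$

A *move* $\sigma$ at $c\in\mathcal C$ consists of an action $a$ and, for each observation $o$, a successor $c_o\in\mathcal C$ and a weight $p_o\in\{0,1/Q,\dots,1\}$, with $\sum_op_o\le1$. It expresses the hypothesis that $M_{ao}b_c\approx p_ob_{c_o}$ for every $o$.

The $o$th *edge* of the move has *type* $(a,o,J(c),J(c_o))$ and coefficient vector

$$
u_o=\big(c|_{J(c)},\,-p_oc_o|_{J(c_o)}\big)\in\mathbb R^{2k}.
$$

For a type $(a,o,J,J')$ and a policy $\pi$, define the *test vector*

$$
x(\pi)=\Big(\big(f_\pi(M_{ao}b_i)\big)_{i\in J},\ \big(f_\pi(b_j)\big)_{j\in J'}\Big)\in[-W,W]^{2k}.
$$

The *residual* of the $o$th edge on $\pi$ is

$$
\rho_o(\pi)=u_o\cdot x(\pi)=f_\pi(M_{ao}b_c-p_ob_{c_o}).
$$

By (3), any policy $\pi$ that begins with $a$ satisfies

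$$
f_\pi(b_c)=g_a(b_c)+\gamma\sum_o\big(p_of_{\pi^o}(b_{c_o})+\rho_o(\pi^o)\big). \tag{4}
$$

A single test vector gives a residual for every edge of its type. This is why the number of simulations will not depend on $|\mathcal C|$.

For each type we keep a list $X$ of vectors. Initially it contains the $2k$ coordinate vectors multiplied by $\xi$. The *penalty* of a move is

$$
P(\sigma)=\sum_oP_o,\qquad P_o=\kappa\max_{x\in X}|u_o\cdot x|,
$$

where $X$ is the list for the type of the $o$th edge.

### 3.2 MC-Probe

Given a policy graph, a *triple* $z=(v,c,\sigma)$ consists of a node $v$, a vector $c\in\mathcal C$, and a move $\sigma$ at $c$ with action $a_v$. Its *excess* is

$$
\Phi(z)=\sum_o\big(|\rho_o(v_o)|-P_o\big)\le 2LW .
$$

A positive excess means that the lists underestimate the true residuals. Algorithm 1 estimates the excess. It uses a confidence parameter $\lambda\ge1$, fixed in Section 3.3. All returns are truncated after $t_0$ steps, where $t_0$ is the least integer with $\gamma^{t_0}\le\eta/(12LW)$.

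---

**Algorithm 1** MC-PROBE$(v,c,\sigma,\omega)$, for $\eta\le\omega<LW/2$.

1. Set $N_\omega=\lceil36L^2W^2\lambda/\omega^2\rceil$ and $a=a_v$.
2. For each $i\in J(c)$, run $|O|N_\omega$ simulations of $v$ and as many of $a\pi_0$ from $b_i$. For each $o$, score a simulation by its continuation return $\sum_{t=1}^{t_0}\gamma^{t-1}R(s_t,a_t)$ if its first observation is $o$, and by $0$ otherwise. Estimate $f_{v_o}(M_{ao}b_i)$ by the difference of the two mean scores.
3. For each $o$ and each $j\in J(c_o)$, run $N_\omega$ simulations of $v_o$ and as many of $\pi_0$ from $b_j$. Estimate $f_{v_o}(b_j)$ by the difference of the two mean returns.
4. Return the resulting estimates $\hat x_o\in[-W,W]^{2k}$ of the vectors $x(v_o)$, and $\hat\Phi=\sum_o(|u_o\cdot\hat x_o|-P_o)$.

---

Call an estimate of a test vector of type $(a,o,J,J')$ *$\omega$-accurate* if

- the error at each $i\in J$ in the first block is at most $\frac{\omega}{3L}\big(p(o|b_i,a)+1/|O|\big)$, and
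- the error at each entry of the second block is at most $\frac{\omega}{3L}$.

Take any move, and for each $o$ take an $\omega$-accurate estimate $\hat x_o$ of some test vector $x_o$ of the corresponding type. Summing the entrywise bounds gives

$$
\sum_o|u_o\cdot(\hat x_o-x_o)|\le\frac{\omega}{3L}(2L+L)=\omega. \tag{5}
$$

The same bound holds for a sum over any subset of $O$.

**Lemma 1.** *MC-PROBE uses $4k|O|N_\omega$ simulations. With probability at least $1-4k|O|e^{-\lambda}$, all its estimates are $\omega$-accurate, and hence $|\hat\Phi-\Phi|\le\omega$.*

*Proof.* Put $\theta=\omega/(6LW)\le1/12$. Then $N_\omega\ge\lambda/\theta^2$ and $\gamma^{t_0}\le\theta/2$.

An entry in step 2 is the mean of $N'=|O|N_\omega$ independent differences. They lie in $[-W,W]$ and have variance at most $qW^2$, where $q=p(o|b_i,a)$. By Bernstein's inequality, the mean is within $W\sqrt{2q\lambda/N'}+4W\lambda/(3N')$ of its expectation, except with probability $2e^{-\lambda}$. Truncation adds at most $qW\gamma^{t_0}$. The total error is therefore at most

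$$
W\Big(\theta\sqrt{2q/|O|}+\frac{4\theta^2}{3|O|}+\frac{q\theta}{2}\Big)\le2W\theta\Big(q+\frac1{|O|}\Big).
$$

By Hoeffding's inequality, an entry in step 3 has error at most $W\sqrt{2\lambda/N_\omega}+W\gamma^{t_0}\le2W\theta$, except with probability $2e^{-\lambda}$. Since $2W\theta=\omega/(3L)$, a union bound over the $2k|O|$ entries and (5) finish the proof. □

### 3.3 Algorithm

We first estimate each $g_a(b_i)$ from $N_\eta$ simulations of $a\pi_0$ and $N_\eta$ of $\pi_0$. As in Lemma 1, the estimate $\hat g_{a,i}$ has error at most $\eta/L$, except with probability $2e^{-\lambda}$. Write $\hat g_a(c)=\sum_ic_i\hat g_{a,i}$.

Each round then solves two dynamic programs, neither of which uses the simulator. Below, $\approx$ means equality to within $\eta$ at every argument. The first program is optimistic:

$$
U(c)\approx\max_\sigma\Big\{\hat g_a(c)-\gamma P(\sigma)+\gamma\sum_op_oU(c_o)\Big\}. \tag{6}
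$$

Let $\sigma_c$ be a maximizing move at $c$. The policy graph $G$ has node set $\mathcal C$, and node $c$ takes its action and successors from $\sigma_c$. The second program evaluates $G$ pessimistically:

$$
Y(v,c)\approx\min_{\sigma\text{ with action }a_v}\Big\{\hat g_{a_v}(c)+\gamma P(\sigma)+\gamma\sum_op_oY(v_o,c_o)\Big\}. \tag{7}
$$

Let $\sigma_{v,c}$ be a minimizing move at $c$. Both right-hand sides are $\gamma$-contractions, so value iteration finds $U$ and $Y$.

If $U(c)$ is much larger than $Y(c,c)$, one of the two programs must rely on a move with positive excess. We look for it with two random walks on triples.

- The *first walk* starts at $(c,c,\sigma_c)$ and steps to $(c_o,c_o,\sigma_{c_o})$.
- The *second walk* starts at $(c,c,\sigma_{c,c})$ and steps from $(v,c',\sigma_{v,c'})$ to $(v_o,c'_o,\sigma_{v_o,c'_o})$.

In both walks, the step indexed by $o$ has probability $\gamma p_o$. The weights and the successor vectors are those of the current move. With the remaining probability, the walk stops and outputs its current triple. To *draw a triple from $c$*, toss a fair coin and run the corresponding walk.

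Let $K=\lceil2rD|A||O||\mathcal J|^2\ln(2kW/\xi)\rceil$, and let $\lambda$ be the least positive integer with

$$
e^{-\lambda}\Big(2|A|n+(K+1)\big(1+4k|O|\lambda(LW/\eta)^2\big)\Big)\le\tau. \tag{8}
$$

---

**Algorithm 2** SPAN-MCVI. Compute $\hat g$, initialize the lists, and repeat the following round.

1. Compute $U$, $G$ and $Y$ from (6) and (7).
2. If $U(c)-Y(c,c)\le36\eta/(1-\gamma)$ for all $c\in\mathcal C$, return $G$. Otherwise choose a $c$ that violates this inequality.
3. For each integer $s\ge0$ with $\omega_s=2^s\eta<LW/2$, draw $3^s\lambda$ independent triples from $c$. Probe each of them with accuracy $\omega_s$, and *accept* it if $\hat\Phi>3\omega_s$.
4. Probe one accepted triple again, with accuracy $\eta$. Find an $o$ with $|u_o\cdot\hat x_o|>P_o$, and append $\hat x_o$ to the list of its type. If there is no accepted triple or no such $o$, return $G$.

---

**Theorem 1.** *For any POMDP as in Section 2.1 and any inputs as in Section 3.1, Algorithm 2 returns a policy graph $G$ with $|\mathcal C|$ nodes. With probability at least $1-\tau$, simultaneously for all beliefs $b$,*

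$$
V^*(b)-V_G(b)\le V^*(b)-\alpha_{c(b)}(b)\le\epsilon+38\sqrt{k/r}\;\Delta(b). \tag{9}
$$

*The number of simulations, each of length at most $t_0+1$, is*

$$
\tilde O\left(\frac{|A|\,|O|^2\,|\mathcal J|^2\,k^2D\,L^2R_{\max}^2}{(1-\gamma)^4\epsilon^2}\right), \tag{10}
$$

*where $\tilde O$ hides factors polylogarithmic in the displayed quantity and in $1/\tau$. The expected number of arithmetic operations is polynomial in (10), $|\mathcal C|$ and $1/(1-\gamma)$.*

The term $\epsilon$ takes the place of the sampling and iteration terms of (1), and the second term takes the place of the covering term. For $r=1$, we have $D=2k$, so (10) is polynomial in $k$. For $r=k$, the factor in (9) is an absolute constant and $D\le8^k$. If $b=b_i$ and the $i$th coordinate vector lies in $\mathcal C$, that vector is a valid start node $c(b)$.

The proof needs three lemmas. The first shows that the lists stay short, whatever the outcomes of the simulations.

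**Lemma 2.** *At most $2rD\ln(2kW/\xi)$ vectors are appended to any list. Hence there are at most $K+1$ rounds.*

*Proof.* Let $\phi(x)=x^{\otimes r}$. This vector lies in the $D$-dimensional Euclidean space of symmetric tensors, and $\phi(u)\cdot\phi(x)=(u\cdot x)^r$. Associate with a list $X$ a positive definite matrix $\Sigma$ on this space. Initially $\Sigma=(\xi^2/2k)^rI$. When $x$ is appended, replace $\Sigma$ by

$$
(1-1/D)\,\Sigma+\phi(x)\phi(x)^\top/D .
$$

For all $u\in\mathbb R^{2k}$,

$$
\phi(u)^\top\Sigma\,\phi(u)\le\max_{x'\in X}|u\cdot x'|^{2r}. \tag{11}
$$

This holds initially because $\|u\|_2^2\le2k\|u\|_\infty^2$, and each update preserves it.

A vector $x$ is appended only if $|u\cdot x|>\kappa\max_{x'\in X}|u\cdot x'|$ for some $u$. By (11) and the Cauchy–Schwarz inequality,

$$
\phi(x)^\top\Sigma^{-1}\phi(x)>\kappa^{2r}\ge9(3ek/r)^r\ge9D .
$$

The update therefore multiplies $\det\Sigma$ by

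$$
(1-1/D)^{D-1}\Big(1-\frac1D+\frac{\phi(x)^\top\Sigma^{-1}\phi(x)}{D}\Big)\ge\frac9e>e .
$$

The eigenvalues of $\Sigma$ never exceed $(2kW^2)^r$, so the determinant grows in total by a factor of at most $(2kW/\xi)^{2rD}$. This proves the first claim. There are $|A||O||\mathcal J|^2$ types, and every round except the last appends a vector. □

The second lemma shows that a large gap leads to a triple with large excess. Write $y^+=\max(y,0)$.

**Lemma 3.** *Suppose that $|\hat g_{a,i}-g_a(b_i)|\le\eta/L$ for all $a,i$, and that $U(c)-Y(c,c)>36\eta/(1-\gamma)$. Then for some $s$ used in step 3, a triple drawn from $c$ satisfies $\Pr(\Phi>4\omega_s)\ge3^{-s}$.*

*Proof.* We have $|\hat g_a(c')-g_a(b_{c'})|\le\eta$ for every $c'\in\mathcal C$. Apply (4) to the move $\sigma_{c'}$ and compare with (6). Then apply (4) to the move $\sigma_{v,c'}$ and compare with (7). This gives

$$
\begin{aligned}
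U(c')-f_{c'}(b_{c'})&\le2\eta+\Phi(c',c',\sigma_{c'})^++\gamma\sum_op_o\big(U(c'_o)-f_{c'_o}(b_{c'_o})\big),\\
f_v(b_{c'})-Y(v,c')&\le2\eta+\Phi(v,c',\sigma_{v,c'})^++\gamma\sum_op_o\big(f_{v_o}(b_{c'_o})-Y(v_o,c'_o)\big).
\end{aligned}
$$

In each line, $p_o$ and $c'_o$ belong to the move named in that line.

Iterate these inequalities from $c$. They bound $U(c)-f_c(b_c)$ and $f_c(b_c)-Y(c,c)$ by the expected sum of $2\eta+\Phi^+$ along the first and the second walk, respectively. A walk stops at each visit with probability at least $1-\gamma$. So the expected number of visits to a triple is at most $1/(1-\gamma)$ times the probability that this triple is the output. Adding the two bounds gives

$$
U(c)-Y(c,c)\le\frac{4\eta+2\,\mathrm E(\Phi^+)}{1-\gamma},
$$

where the expectation is over a triple drawn from $c$. Hence $\mathrm E(\Phi^+)>16\eta$.

If $\omega_s\ge LW/2$, then $\Pr(\Phi>4\omega_s)=0$. If the conclusion failed at all the remaining scales, we would have

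$$
\mathrm E(\Phi^+)\le4\eta+\sum_{s\ge0}4\omega_s\Pr(\Phi>4\omega_s)\le4\eta+4\eta\sum_{s\ge0}(2/3)^s=16\eta,
$$

a contradiction. □

The third lemma relates $U$ and $Y$ to real beliefs. The stored vectors are measured directly, so their errors do not compound from round to round.

**Lemma 4.** *Suppose that $|\hat g_{a,i}-g_a(b_i)|\le\eta/L$ for all $a,i$, and that every appended vector is an $\eta$-accurate estimate of a test vector of its type. Put*

$$
\mathcal E(b)=(2\kappa+1)\Delta(b)+\frac{(3\kappa+3)\eta}{1-\gamma}.
$$

*Then for every belief $b$, policy $\pi$ and node $v$,*

$$
f_\pi(b)\le U(c(b))+\mathcal E(b),\qquad f_v(b)\ge Y(v,c(b))-\mathcal E(b).
$$

*Proof.* Fix $b$ and an action $a$. Write $c=c(b)$, $q_o=p(o|b,a)$ and $b^o=b^{ao}$, taking $b^o=b$ if $q_o=0$. Let $\sigma$ be the move at $c$ with action $a$, weights $p_o=\lfloor Qq_o\rfloor/Q$, and successors $c_o=c(b^o)$. Then

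$$
M_{ao}b_c-p_ob_{c_o}=M_{ao}(b_c-b)+(q_o-p_o)b^o+p_o(b^o-b_{c_o}).
$$

Consequently, every policy has residual at most $\|M_{ao}(b_c-b)\|_V+W/Q+q_o\delta(b^o)$ in absolute value on the $o$th edge.

For each $o$, take a vector that attains the maximum in $P_o$. If it is an initial vector, its inner product with $u_o$ is at most $\xi L=\eta/|O|$ in absolute value. The other vectors estimate test vectors, with total error at most $\eta$ by (5). Using (2) and $|O|W/Q\le\eta$, we obtain

$$
\gamma P(\sigma)\le\kappa\Big(\delta(b)+\gamma\sum_oq_o\delta(b^o)+3\eta\Big). \tag{12}
$$

Now let $\pi$ begin with $a$. We have $|g_a(b)-\hat g_a(c)|\le\delta(b)+\eta$, so (3) gives

$$
\Big|f_\pi(b)-\hat g_a(c)-\gamma\sum_op_of_{\pi^o}(b^o)\Big|\le\delta(b)+2\eta. \tag{13}
$$

Let $F(\pi,b)=(f_\pi(b)-U(c(b)))^+$. Insert the move $\sigma$ into (6), and use (12), (13) and $p_o\le q_o$. This yields

$$
F(\pi,b)\le(\kappa+1)\delta(b)+\kappa\gamma\sum_oq_o\delta(b^o)+(3\kappa+3)\eta+\gamma\sum_oq_oF(\pi^o,b^o).
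$$

The function $F$ is bounded, so iterating along the belief process of $\pi$ gives $F(\pi,b)\le\mathcal E(b)$.

For the second claim, take $a=a_v$ and insert $\sigma$ into (7). The function $(Y(v,c(b))-f_v(b))^+$ then satisfies the same recursion along the belief process of $v$. □

*Proof (Theorem 1).* A round makes at most $1+\lambda\sum_s3^s\le\lambda(LW/\eta)^2$ probes. Consider three kinds of failure:

- some $\hat g_{a,i}$ has error greater than $\eta/L$;
- some probe returns an estimate that is not accurate to its requested level;
- in some round, the conclusion of Lemma 3 holds at a scale $s$, but for the least such $s$, none of the $3^s\lambda$ triples has $\Phi>4\omega_s$.

Given the past, the last failure has probability at most $e^{-\lambda}$ in each round. Every probe uses fresh simulations, so Lemma 1 also applies conditionally on the past. By Lemma 2 and (8), the probability of any failure is at most $\tau$. Assume that none occurs.

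If a round reaches step 3, it draws a triple with $\Phi>4\omega_s$ at some scale $s$, and this triple is accepted. Conversely, a triple accepted at scale $s$ has $\Phi>2\omega_s\ge2\eta$. The probe in step 4 therefore gives $\hat\Phi>\eta>0$, so the required $o$ exists. Hence the algorithm returns in step 2, and all appended vectors are $\eta$-accurate.

Apply Lemma 4 with $c=c(b)$:

$$
\begin{aligned}
V^*(b)-\alpha_c(b)&=\sup_\pi f_\pi(b)-f_c(b)\le U(c)-Y(c,c)+2\mathcal E(b)\\
&\le\frac{(42+6\kappa)\eta}{1-\gamma}+(4\kappa+2)\Delta(b).
\end{aligned}
$$

Since $\kappa\ge9$, we have $42+6\kappa\le11\kappa$ and $4\kappa+2\le38\sqrt{k/r}$. This proves (9).

A probe at scale $s$ costs $O(k|O|\lambda L^2W^2/(4^s\eta^2))$ simulations. Since $\sum_s(3/4)^s=4$, a round costs $O(k|O|\lambda^2L^2W^2/\eta^2)$. Multiplying by $K+1$ and using $r\kappa^2=81k$ gives (10). The $2|A|nN_\eta$ initial simulations are within this bound, because $n\le k|\mathcal J|$.

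It remains to bound the computation. For a fixed action, the objectives in (6) and (7) are sums over $o$, coupled only by $\sum_op_o\le1$. Optimize $c_o$ for each pair $(o,p_o)$, and then allocate the $Q$ units of weight by dynamic programming. This takes polynomial time. Value iteration needs $\tilde O(1/(1-\gamma))$ sweeps, and each random walk has expected length at most $1/(1-\gamma)$. □

## 4 Consequences and Lower Bounds

For a closed set $\mathcal R$ of beliefs, define

$$
\delta_{\mathcal R}=\sup_{b\in\mathcal R}\ \inf\big\{\|b-b_c\|_V:\ c\in\mathbb R^n\text{ supported in a patch},\ \|c\|_1\le L\big\}.
$$

Choose $\zeta\le(1-\gamma)\epsilon/(76k^{3/2}W)$ with $1/\zeta$ an integer. Let $\mathcal C$ consist of the vectors allowed in this infimum whose entries are multiples of $\zeta$. Rounding toward zero shows that $\delta(b)\le\delta_{\mathcal R}+k\zeta W$ on $\mathcal R$. Theorem 1, run with accuracy $\epsilon/2$, then gives with probability at least $1-\tau$

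$$
V^*(b)-V_G(b)\le\epsilon+\frac{38\sqrt{k/r}}{1-\gamma}\,\delta_{\mathcal R}\qquad\text{for all }b\in\mathcal R. \tag{14}
$$

The number of simulations is still (10), and $G$ has at most $|\mathcal J|(1+2L/\zeta)^k$ nodes. The corollaries below use $r=1$ and hold with probability at least $1-\tau$.

### 4.1 Covering Sets

First take singleton patches, $L=1$, and let $\mathcal C$ be the coordinate vectors. Then $\delta(b)\le W\delta_B$. Theorem 1 gives a graph with $|B|$ nodes and loss at most $\epsilon+76R_{\max}\delta_B/(1-\gamma)^2$, using

$$
\tilde O\big(|A||O|^2|B|^2R_{\max}^2/((1-\gamma)^4\epsilon^2)\big) \tag{15}
$$

simulations. To make the first and last terms of (1) at most $\epsilon$, the analysis of [5] uses $\tilde O(|A||O||B|^2R_{\max}^2/((1-\gamma)^6\epsilon^2))$ simulations. This special case thus saves a factor $(1-\gamma)^{-2}$, at the price of a factor $|O|$ and a larger constant in the covering term.

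With one patch, the covering term disappears. Note that (1) improves on the trivial bound $W$ only if $\delta_B<1-\gamma$.

**Corollary 1.** *If $\delta_B<1$, then Algorithm 2 achieves $V^*(b)-V_G(b)\le\epsilon$ for all beliefs $b$, using*

$$
\tilde O\left(\frac{|A||O|^2|B|^3R_{\max}^2}{(1-\delta_B)^2(1-\gamma)^4\epsilon^2}\right)
$$

*simulations.*

*Proof.* The positive and negative parts of a signed measure $\mu$ are multiples of beliefs. Replacing each of these beliefs by its nearest point in $B$ gives $c$ with $\|c\|_1\le\|\mu\|_1$ and $\|\mu-b_c\|_1\le\delta_B\|\mu\|_1$. Start with $\mu=b$ and repeat on the remainder. The resulting geometric series gives $b=b_c$ with $\|c\|_1\le1/(1-\delta_B)$. Apply (14) with one patch, $L=1/(1-\delta_B)$ and $\delta_{\mathcal R}=0$. □

The proof also shows that $\delta_B<1$ forces the belief space to be finite-dimensional. The next two results do not have this restriction.

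### 4.2 Spanning Sets

**Corollary 2.** *Let $\mathcal R$ be a nonempty closed set. Suppose that every $b\in\mathcal R$ is within $w$, in $\|\cdot\|_V$, of a fixed $d$-dimensional space of signed measures, where $d\ge1$. Then there is a set $B\subseteq\mathcal R$ of at most $d$ beliefs with which Algorithm 2 achieves*

$$
V^*(b)-V_G(b)\le\epsilon+\frac{114\,d^{3/2}w}{1-\gamma}\qquad\text{for all }b\in\mathcal R,
$$

*using $\tilde O(|A||O|^2d^5R_{\max}^2/((1-\gamma)^4\epsilon^2))$ simulations.*

*Proof.* We use a barycentric spanner [3]. For each $b\in\mathcal R$, choose $\psi(b)$ in the subspace with $\|b-\psi(b)\|_V\le w$. Modulo the null space of the seminorm, these vectors form a bounded set that spans a space of dimension $n\le d$. If $n=0$, take any one belief as $B$ and use $c=0$.

Otherwise choose $b_1,\dots,b_n\in\mathcal R$ so that $|\det(\psi(b_1),\dots,\psi(b_n))|$ is at least half its supremum. By Cramer's rule, each $\psi(b)$ equals $\sum_ic_i\psi(b_i)$ with $|c_i|\le2$. With one patch and $L=2d$, we get $\delta_{\mathcal R}\le(2d+1)w$. Apply (14). □

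For example, fix a POMDP whose reachable set admits $w\le e^{-\Omega(d^\beta)}$ for all $d$ and some $\beta>0$. With suitable sets $B$, loss $\epsilon$ then costs $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ simulations, even if the reachable beliefs span an infinite-dimensional space.

Patches of intermediate size give higher-order convergence on a grid.

**Corollary 3.** *Let a closed set $\mathcal R$ lie in a family of beliefs $\{\beta_\theta:\theta\in[0,1]^m\}$, where $\theta\mapsto\beta_\theta$ is $\nu\ge2$ times continuously differentiable in $L_1$. Let $B$ correspond to the parameter grid of spacing $h$, with $1/h\ge\nu$ an integer. Then Algorithm 2 has loss at most $\epsilon+O(R_{\max}h^\nu/(1-\gamma)^2)$ on $\mathcal R$, using (15) simulations. The implied constants depend only on $m$, $\nu$ and the bounds on the derivatives.*

*Proof.* Use the blocks of $k=\nu^m$ adjacent grid points as patches, so that $|\mathcal J|\le|B|$. Tensor-product Lagrange interpolation on a block has coefficients of $\ell_1$ norm at most some $L(m,\nu)$, and it reproduces polynomials of total degree less than $\nu$. By Taylor's theorem, its $L_1$ error is $O(h^\nu)$. Thus $\delta_{\mathcal R}=O(Wh^\nu)$, and (14) applies. □

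### 4.3 Lower Bounds

We first show that no sharper analysis of MCVI itself could give these simulation bounds.

**Proposition 1.** *For each $d\ge2$, there is a POMDP with $O(d^2)$ states, two actions, $d+2$ observations, $R_{\max}=1$ and $\gamma=1-1/d$, in which every policy graph with loss at most $1/32$ at the initial belief has at least $2^{0.18d}$ nodes.*

*Proof.* A hidden index $i$ is uniform on $\{1,\dots,d\}$. The agent observes independent fair bits $y_1,\dots,y_d$, and then observes $i$. Its next action earns $1$ if it equals $y_i$, and there are no other rewards. The state records only the time, $i$, the current bit, and $y_i$ once it has been generated.

The optimal value is $\gamma^{d+1}\ge1/8$, so the graph must answer correctly with probability at least $3/4$. Let $v$ be its node after the $d$ bits. By Fano's inequality, as in the bound for random access codes [1],

$$
\log_2|G|\ge I(y;v)\ge\sum_iI(y_i;v)\ge d\big(1-h_2(1/4)\big)\ge0.18d,
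$$

where $h_2$ is the binary entropy function. □

Each MCVI backup adds one node and uses at least one simulation. Starting from a one-node graph, MCVI therefore needs $2^{\Omega(d)}$ simulations on this POMDP, for every choice of $B$. Algorithm 2 needs only $\mathrm{poly}(d)$: take the point masses as $B$, with one patch and $L=1$, so that $\delta_{\mathcal R}=0$.

Next, we show that the approximation term of Theorem 1 is nearly optimal.

**Theorem 2.** *Let $\ell\ge3$, $m\ge1$, $n=2m(\ell-1)+1$ and $1-1/\ell\le\gamma<1$. There is a family of POMDPs with two actions, one observation and $R_{\max}=1$, for which the following holds. Its members share a state space, a set $B$ of $n$ point masses that includes the initial belief $b_0$, and a set $\mathcal C$ with one patch and $L=1$.*

*Consider any randomized planner that uses at most $2^{\ell-2}$ simulator steps, even one that sees the states and can restart from any state. On some member of the family, with probability at least $1/2$, the policy $\pi$ that it returns satisfies*

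$$
V^*(b_0)-\alpha_\pi(b_0)>\frac{V^*(b_0)}2\ge\max\left\{\frac1{2e},\ \frac{\sqrt n}{27\ell^2}\cdot\frac{\bar\delta}{1-\gamma}\right\}.
$$

*Here $\bar\delta$ is the maximum of $\delta(b)$ over the beliefs reachable from $b_0$, so that $\Delta(b_0)\le\bar\delta/(1-\gamma)$.*

*Proof.* Put $\beta=\sqrt{3\ell/m}$. There is a small-bias sequence [19] $z_1,\dots,z_m\in\{0,1\}^\ell$ such that

$$
\Big|\frac1m\sum_j(-1)^{z_j\cdot x}\Big|\le\beta\qquad\text{for all }x\in\{0,1\}^\ell\setminus\{0\}.
$$

Indeed, by Hoeffding's inequality, a random choice fails with probability at most $2^{\ell+1}e^{-3\ell/2}<1$.

The family is indexed by a secret $y\in\{0,1\}^\ell$. The actions are $0$ and $1$, and there are two kinds of states.

- *Lock states* are the binary strings of length less than $\ell$, and $b_0$ is the point mass at the empty string. An action appends a bit. On completing a string $x$ of length $\ell$, the agent earns $\mathbf 1[x=y]$ and returns to the empty string.
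- *Parity states* are the triples $(j,h,\chi)$ with $1\le j\le m$, $1\le h<\ell$ and $\chi=\pm1$. Action $a$ replaces $\chi$ by $\chi'=\chi(-1)^{az_{j,h+1}}$ and increments $h$. When $h$ reaches $\ell$, the agent earns $\chi'$ and moves to the empty string.

All other rewards are zero. Let $B$ consist of $b_0$ and the point masses at the parity states. Let $\mathcal C$ represent $b_0$ and all uniform mixtures of $m$ states $(j,h,\chi_j)$, $j=1,\dots,m$, with a common $h$. Neither set depends on $y$.

Every reachable belief is a point mass at a lock state. For a string $x'$ of length $h\ge1$, consider the mixture with $\chi_j=(-1)^{z_j\cdot(y\oplus x'0^{\ell-h})}$. Suppose that a policy completes $x'$ to $x$. From the mixture, the same actions earn an expected reward of $\frac1m\sum_j(-1)^{z_j\cdot(y\oplus x)}$. This is within $\beta$ of $\mathbf 1[x=y]$, and afterwards both processes are at the empty string. Since $n\le2m\ell$, it follows that

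$$
\bar\delta\le2\beta\le2\ell\sqrt{6/n}.
$$

On the other hand,

$$
V^*(b_0)=\frac{\gamma^{\ell-1}}{1-\gamma^\ell}\ge\frac1{e\ell(1-\gamma)}\ge\frac1e .
$$

As $4e\sqrt6<27$, these two bounds give the second inequality of the theorem.

Now let $y$ be uniform. Couple the planner's run with a run, using the same random choices, in which the lock never pays. That run completes at most $2^{\ell-2}$ strings of the lock, so the two runs agree with probability at least $3/4$. Its output $\pi'$ is independent of $y$, and hence $\mathrm E_y\,\alpha_{\pi'}(b_0)=2^{-\ell}V^*(b_0)$. By Markov's inequality, $\alpha_{\pi'}(b_0)\ge V^*(b_0)/2$ has probability at most $2^{1-\ell}\le1/4$. The first inequality therefore holds with probability at least $1/2$ on average over $y$, and so for some $y$. □

Suppose that a planner guarantees loss at most $\epsilon+F(n)\Delta(b_0)$ with probability greater than $1/2$, using $\mathrm{poly}(n,1/(1-\gamma),1/\epsilon)$ simulator steps. Take $\epsilon=1/(4e)$, $1/(1-\gamma)=n$, and $\ell$ of the order of a sufficiently large multiple of $\log n$. Theorem 2 then forces $F(n)\ge\sqrt n/(54\ell^2)=\Omega(\sqrt n/\log^2n)$ for infinitely many $n$. Theorem 1 attains $F(n)=38\sqrt n$.

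### 4.4 Discussion

As in [5, Theorem 2], the set $B$ is an input, and we assume that its members can be sampled exactly. Corollary 2 proves that a small spanning set exists, but does not find it.

The bound (10) counts the simulations needed to build the graph. The start node is known for beliefs in $B$ and for beliefs with known coefficients. For any other initial belief, one must either add it to $B$ or pay to select the start node.

The graph and the running time can be exponential in the patch size, and Proposition 1 shows that an exponentially large graph is sometimes unavoidable. Theorem 2 concerns distances in $\|\cdot\|_V$, and it is nearly tight only for polynomial and quasi-polynomial budgets. We do not claim that the polynomial exponents in (10) are optimal.

## 5 Conclusion

Given simulations from a set of beliefs, planning in a discounted POMDP with finite actions and observations requires only that these beliefs approximately span the reachable ones, with bounded coefficients. The approximation error is amplified once, by the square root of the patch size, and then accumulates linearly with the horizon. For a single patch and polynomially many simulations, this is optimal up to logarithmic factors. Two questions remain: how to find a good spanning set during belief-space search, and what the exact tradeoff between simulations and amplification is for larger budgets.
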